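# An analytic homotopy-smoothing method with an arbitrary starting point for nonsmooth quasiconvex equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a real-analytic homotopy for the equilibrium problem on an arbitrary closed convex set in $\mathbb R^n$. The bifunction is assumed to be upper semicontinuous in its first variable, and quasiconvex and upper semicontinuous on segments in its second. An analytic path, possibly with singular points, issues from every starting point, and its cluster points project to solutions. Under a coercivity condition strictly weaker than that of Chen, Wan and Cho, a suitable variance term in the homotopy keeps the path bounded. This term is explicit for continuous variational inequalities. A bounded path has finite length if the data of the homotopy are subanalytic. For solvable pseudomonotone problems that are semistrictly quasiconvex in the second variable, the projected path converges to the solution nearest to the starting point.

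*2020 Mathematics Subject Classification.* 90C33, 65H20, 49J40.

*Key words and phrases.* Equilibrium problem, normal equation, analytic homotopy, quasiconvexity, global convergence.

## 1. Introduction

In all that follows, $K\subseteq\mathbb R^n$ is nonempty, closed and convex, $\Pi_K$ is the metric projection onto $K$, and $F:K\times K\to\mathbb R$ vanishes on the diagonal. The *equilibrium problem* (EP) asks for $p\in K$ with
$$F(p,y)\ge0\quad\text{for all }y\in K.$$
We write $\Theta$ for its solution set. This problem, studied by Fan [14] and by Blum and Oettli [3], includes the following.

(1) **Optimization problems**: take $F(p,y)=g(y)-g(p)$ to minimize $g$ over $K$.

(2) **Variational inequalities** (VI), including complementarity problems: take $F(p,y)=\langle T(p),y-p\rangle$ with $T:K\to\mathbb R^n$.

(3) **Set-valued variational inequalities**: take $F(p,y)=\max_{\xi\in T(p)}\langle\xi,y-p\rangle$, where $T$ is upper semicontinuous with nonempty compact convex values.

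Homotopy methods are attractive here because they need no monotonicity. Piecewise linear homotopies apply even to set-valued maps [13], while the probability-one theory of Chow, Mallet-Paret and Yorke [8] gives smooth paths for smooth data. Billups and Watson [2] extended that theory to nonsmooth equations equipped with a smoother. Xu, Yu, Feng and Dang [24] treated smooth variational inequalities having no solution at infinity. Fan and Yu [15], and Zhou and Yu [27] for polyhedral sets, obtained non-interior methods by smoothing Robinson's normal equation [22].

The closest earlier result is Theorem 2.8 of Chen, Wan and Cho [6]. It assumes that $F(p,\cdot)$ is convex and continuously differentiable, that $T(p)=F'_y(p,y)|_{y=p}$ is $C^2$, and that a smoothing of $\Pi_K$ with five specified properties is given. It also requires nonempty bounded sets $B_0,B_1\subseteq K$ such that
$$\text{for each }p\in K\setminus B_1\text{ there is }z\in B_0\text{ with }\langle T(p),p-z\rangle>0.\tag{1.1}$$
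The conclusion is that almost every starting point yields a smooth path whose limit set is nonempty and projects into $\Theta$.

More recently, Sun [23] gave a path-following method for continuous variational inequalities on polytopes, in which the map is first replaced by an analytic average of fixed accuracy. For quasiconvex bifunctions, Yen and Muu [25] gave an extragradient method, assuming continuity, semistrict quasiconvexity and a Minty solution.

Our purpose is to strengthen the theorem of [6] by means of a new smoothing of the normal equation.

- Differentiability, convexity and the given smoothing are replaced by quasiconvexity and upper semicontinuity (Assumption 2.1).
- Condition (1.1) is replaced by a strictly weaker condition (C).
- Every starting point yields an analytically parametrized path. It is an embedded curve for all starting points outside a set of Hausdorff dimension at most $n-1$.
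- The projected path converges to a single solution if it is bounded and the data are subanalytic, or if the problem is solvable, pseudomonotone and semistrictly quasiconvex.

The main obstacle is that averaging can destroy (1.1) and send the path to infinity (Example 2.15). We overcome it by adding a local variance to the regularization parameter. This term is explicit in three cases, which cover continuous variational inequalities and all problems with bounded $K$. In general it is obtained from a partition of unity. The homotopy involves $n$-dimensional integrals, and we make no claim about computational cost.

Several tools are borrowed. Normals to sublevel sets are used in [1, 25], and smoothing by convolution in [21]. Continuation of analytic branches through singular points is due to Dancer [11] and Buffoni and Toland [5]; see also [20]. Convergence of paths by o-minimality appears in [17], and selection of the nearest solution is familiar from Tikhonov regularization [19].

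## 2. Main results

Let $\mathbb B$ be the closed unit ball, $N_K(p)$ the normal cone of $K$ at $p$, and $V$ the subspace parallel to $\operatorname{aff}K$. Put $[v]=v/\max\{1,\|v\|\}$. The maps $\Pi_K$, $I-\Pi_K$ and $[\,\cdot\,]$ are nonexpansive.

**Assumption 2.1.**

(1) For each $y\in K$, $F(\cdot,y)$ is upper semicontinuous.

(2) For each $p\in K$, $F(p,\cdot)$ is quasiconvex, and upper semicontinuous on every segment in $K$.

Part (2) holds whenever $F(p,\cdot)$ is convex. Assumption 2.1 is in force from now on. Set
$$P(p)=\{y\in K:F(p,y)<0\}.$$
This set is convex, does not contain $p$, and is empty exactly when $p\in\Theta$. If $y\in P(p)$, then $y\in P(q)$ for all $q\in K$ near $p$. In particular, $\Theta$ is closed. Our coercivity condition is
$$\kappa(p):=\sup_{y\in P(p)}\frac{\langle p,p-y\rangle}{\|p-y\|}\longrightarrow+\infty\quad\text{as }\|p\|\to\infty,\ p\in K\setminus\Theta.\tag{C}$$
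It holds vacuously if $K$ is bounded.

A *normal field* is a Borel map $G:K\to V$ such that $G=0$ on $\Theta$ and, for $p\notin\Theta$,
$$\|G(p)\|=1,\qquad\langle G(p),p-y\rangle\ge0\quad\text{for all }y\in P(p).$$
For a (VI) with continuous $T$, one can take $G=\Pi_VT/\|\Pi_VT\|$ on $K\setminus\Theta$.

Recall that a quasiconvex function $f$ is *semistrictly quasiconvex* if $f(y)<f(z)$ implies $f<f(z)$ on the open segment between $y$ and $z$. Convex functions have this property.

**Lemma 2.2.** *A normal field exists, and every normal field $G$ has the following properties.*

(1) *For each $p\in K\setminus\Theta$ there are $y\in K$ and $\delta>0$ such that $\langle G(q),q-y\rangle\ge\delta$ for all $q\in K$ near $p$.*

(2) *If $F(p,\cdot)$ is semistrictly quasiconvex and $F(p,z)\le0$, then $\langle G(p),p-z\rangle\ge0$. If also $p\notin\Theta$, then $z\in\overline{P(p)}$.*

*Proof.* For $p\notin\Theta$, separating $p$ from $P(p)$ in $\operatorname{aff}K$ gives a unit vector $v\in V$ with $\langle v,p-y\rangle\ge0$ on $P(p)$. Membership in $P(p)$ persists near $p$, so the set of all such $v$ has closed graph over $K\setminus\Theta$. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection.

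(1) Take $\bar y\in P(p)$ and points $y_0,\dots,y_d\in K$ that affinely span $\operatorname{aff}K$. For small $t>0$, the points $\bar y+t(y_i-\bar y)$ lie in $P(p)$, by upper semicontinuity on segments. They therefore lie in $P(q)$ for all $q$ near $p$. Their convex hull contains a set $y+\delta(\mathbb B\cap V)$ with $\delta>0$. Thus $y+\delta G(q)\in P(q)$, which gives the inequality.

(2) If $p\in\Theta$, then $G(p)=0$. Otherwise the open segment from $z$ to a point of $P(p)$ lies in $P(p)$, and both claims follow. □

**Definition 2.3.** Fix a normal field $G$. A *monitor* is a Borel map $\zeta:K\to\mathbb B$ that is continuous on $K\setminus\Theta$. It is *admissible* if, for each $\rho>0$, there is $r>0$ such that every $q\in K$ with $\|q\|\ge r$ admits $e\in\mathbb B$ satisfying

(i) $\langle e,v\rangle\ge0$ for all $v\in N_K(q)$;

(ii) $\langle e,q\rangle\ge\rho$;

(iii) $\langle G(q'),e\rangle\ge-\|\zeta(q')-\zeta(q)\|-\|q'-q\|$ for all $q'\in K$.

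We now smooth the normal map
$$R(u)=G(\Pi_K(u))+u-\Pi_K(u).$$
Let $Z$ be a random vector in $\mathbb R^n$ with density $c_n(1+\|z\|^2)^{-n-1}$. Then $\mathbb EZ=0$, and a beta integral gives $\mathbb E\|Z\|^2=1$. For $x\in\mathbb R^n$ and $l>0$, put $U=x+l^2Z$, $Q=\Pi_K(U)$ and
$$R(x,l)=\mathbb ER(U),\qquad\varepsilon(x,l)=\Big(l^2+\mathbb E\|\zeta(Q)-\mathbb E\zeta(Q)\|^2\Big)^{1/2}.$$
For $l\le1$ we have $l\le\varepsilon\le\sqrt2$. Given $x^0\in\mathbb R^n$, the *analytic homotopy equation* (AHE) is
$$H(x,l):=(1-l)R(x,l)+\varepsilon(x,l)(x-x^0)=0.\tag{2.1}$$
The expectations are ordinary integrals, so $H$ is deterministic. Let $\Sigma$ be the set of $x^0$ for which $0$ is not a regular value of $H$ on $\mathbb R^n\times(0,\infty)$.

We need three known results. Below, "analytic" means real-analytic, and a map is subanalytic if its graph is a subanalytic subset of the ambient Euclidean space. "Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$; see [12].

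**Lemma 2.4** ([16, Theorem 3.4.3]). *The critical values of a $C^\infty$ map from an open subset of $\mathbb R^{n+1}$ to $\mathbb R^n$ form a set of Hausdorff dimension at most $n-1$.*

**Lemma 2.5** ([9, 10]). *If $f(w,u)$ is globally subanalytic and integrable in $u$ for each $w$, then $w\mapsto\int f(w,u)\,du$ is definable.*

The third is a finite-dimensional form of the continuation principle of [5, 11]. We derive the version we need from the local theory of complex analytic sets [7].

**Lemma 2.6.** *Let $h(x,l)$ be an analytic map from an open set $\Omega\subseteq\mathbb R^n\times\mathbb R$ to $\mathbb R^n$. Put $\Delta=\det h'_x$ and $A_0=\{h=0,\ \Delta\ne0\}$. There are a one-dimensional analytic manifold $S$ without boundary, a closed discrete set $S_0\subseteq S$, and a proper analytic map $\gamma:S\to\Omega$ such that $h\circ\gamma=0$, $\Delta\circ\gamma=0$ on $S_0$, and $\gamma$ maps $S\setminus S_0$ diffeomorphically onto $A_0$.*

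*Proof.* The set $A_0$ is a one-dimensional analytic manifold, open in its closure $A$ in $\Omega$. Let $w\in A\setminus A_0$. The germ at $w$ of the complex zero set of $h$ has finitely many irreducible components. By the implicit function theorem, those on which $\Delta\not\equiv0$ are curves. Near $w$, these curves meet only at $w$, and $\Delta$ vanishes on them only at $w$.

Complex conjugation permutes the curves, so a curve with real points accumulating at $w$ is invariant. Take its injective holomorphic Puiseux parametrization by a disc. Conjugation lifts to an antiholomorphic involution, which is $t\mapsto\bar t$ in a suitable local coordinate. The real points of the curve are then the images of the real parameters.

Hence a neighborhood of $w$ in $A$ is a finite union of injective analytic arcs $\phi_j:(-1,1)\to\Omega$. They meet only at $\phi_j(0)=w$, and for $t\ne0$ they are regular and lie in $A_0$. In particular, $A\setminus A_0$ is closed and discrete.

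Form $S$ by replacing each such $w$ with one copy for each arc, using the $\phi_j$ as charts. Let $S_0$ consist of these copies. The natural map $\gamma:S\to\Omega$ is analytic. It is proper because $A$ is closed and only finitely many arcs lie over a small neighborhood of each point. □

**Theorem 2.7.** *Suppose that Assumption 2.1 holds. Let $G$ be a normal field, $\zeta$ a monitor, and $x^0$ any point of $\mathbb R^n$.*

(1) *There is an analytic path $\gamma(t)=(x(t),l(t))$, $t\ge0$, of solutions of (AHE) with*
$$\gamma(0)=(x^0,1),\qquad0<l(t)<1\ \ (t>0),\qquad\lim_{t\to\infty}l(t)=0.$$
*Outside a closed discrete set of parameters, $\gamma$ is injective and $H'_x(\gamma(t))$ is nonsingular. The set $\Sigma$ has Hausdorff dimension at most $n-1$. For $x^0\notin\Sigma$, $\gamma$ is an embedding onto a connected component of $H^{-1}(0)\cap\{l\le1\}$.*

(2) *Every cluster point of $p(t)=\Pi_K(x(t))$ as $t\to\infty$ belongs to $\Theta$.*

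(3) *If (C) holds, an admissible monitor exists. Whenever $\zeta$ is admissible, $\gamma$ is bounded, $\Theta\ne\emptyset$, and $\operatorname{dist}(p(t),\Theta)\to0$.*

(4) *If $\gamma$ is bounded and $K$, $G$, $\zeta$ are subanalytic, then $\gamma$ has finite length and $p(t)$ converges to a point of $\Theta$.*

(5) *Suppose that $\Theta\neq\emptyset$, that each $F(q,\cdot)$ is semistrictly quasiconvex, and that $F(q,z)\le0$ for all $q\in K$ and $z\in\Theta$, as holds for pseudomonotone $F$. Then, for any monitor, $\gamma$ is bounded and $p(t)$ converges to the unique point of $\Theta$ nearest to $x^0$.*

The proof rests on four lemmas.

**Lemma 2.8.** *The maps $R(x,l)$, $\varepsilon(x,l)$ and $H(x,l)$ are analytic on $\mathbb R^n\times(0,\infty)$. If $K$, $G$, $\zeta$ are subanalytic, then $H$ is definable on $B\times(0,1]$ for every closed ball $B$.*

*Proof.* Let $f(u)$ be a coordinate of $R(u)$, a coordinate of $\zeta(\Pi_K(u))$, or $\|\zeta(\Pi_K(u))\|^2$. It is Borel with at most linear growth, and
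$$\mathbb Ef(U)=c_nl^{2n+4}\int_{\mathbb R^n}\frac{f(u)\,du}{\big(l^4+\sum_i(x_i-u_i)^2\big)^{n+1}}.\tag{2.2}$$
For complex $(x,l)$ close to a real point with $l>0$, there is $c>0$ such that
$$\Big|l^4+\sum_i(x_i-u_i)^2\Big|\ge c(1+\|u\|^2)\quad\text{for all }u\in\mathbb R^n.$$
The integral is therefore holomorphic there. Since
$$\varepsilon^2=l^2+\mathbb E\|\zeta(Q)\|^2-\|\mathbb E\zeta(Q)\|^2>0,$$
the first claim follows.

For the second, take a closed ball $B'$ containing $B$ in its interior. On $B'$, the map $\Pi_K$ agrees with the projection onto the intersection of $K$ with a large ball. Bounded subanalytic sets are globally subanalytic, so $f|_{B'}$ is globally subanalytic. By Lemma 2.5, the part of (2.2) over $B'$ is definable.

For $u\notin B'$, the lower bound above holds near every point of $B\times[0,1]$, including those with $l=0$. The remaining part of (2.2) is thus analytic near this compact set, and its restriction to the set is definable. Finally, $H$ is a semialgebraic function of $x$, $l$ and these integrals. □

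**Lemma 2.9.** *Let $H(x,l)=0$ with $0<l\le1$, and put $p=\Pi_K(x)$. Then*
$$\|x-p\|\le1+2\|p-x^0\|,\qquad\|p-\Pi_K(x^0)\|\le1/l,\tag{2.3}$$
*and, for every $y\in K$,*
$$(1-l)\,\mathbb E\langle G(Q),Q-y\rangle+\varepsilon\langle p-x^0,p-y\rangle\le l^2(1+\|p-y\|).\tag{2.4}$$

*Proof.* Since $I-\Pi_K$ is nonexpansive, $R(x,l)=\mathbb EG(Q)+x-p+\eta$ with $\|\eta\|\le l^2$. So (AHE) reads
$$(1-l)(\mathbb EG(Q)+\eta)+(1-l+\varepsilon)(x-p)+\varepsilon(p-x^0)=0.$$
The first term has norm at most $(1-l)(1+l^2)\le1$, and $1-l+\varepsilon\ge1$. This proves the first bound in (2.3).

Take the inner product with $p-y$ and use $\langle x-p,p-y\rangle\ge0$. We get
$$(1-l)\langle\mathbb EG(Q)+\eta,p-y\rangle+\varepsilon\langle p-x^0,p-y\rangle\le0.$$
For $y=\Pi_K(x^0)$ we have $\langle p-x^0,p-y\rangle\ge\|p-y\|^2$. Hence $\varepsilon\|p-y\|\le1$, which gives the second bound. For general $y$, the estimates $\mathbb E\|Q-p\|\le l^2$ and $\|\eta\|\le l^2$ give (2.4). □

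**Lemma 2.10.** *Fix $z_0\in K$.*

(a) *If (C) holds and $G$ is continuous on $K\setminus\Theta$, then $\zeta=G$ is an admissible monitor.*

(b) *If some $z\in K$ satisfies $\langle G(q),q-z\rangle\ge0$ for all $q\in K$ of large norm, then $\zeta=0$ is admissible. This includes every bounded $K$.*

(c) *Let $F$ be continuous, and semistrictly quasiconvex in its second variable. For $q\notin\Theta$, let $z(q)$ be the point of least norm in $\{y\in K:F(q,y)\le0\}$, and put $z(q)=z_0$ on $\Theta$. If $\|q\|^2-\|z(q)\|^2\to\infty$ as $\|q\|\to\infty$, then $\zeta(q)=[q-z(q)]$ is an admissible monitor.*

(d) *If (C) holds, an admissible monitor exists.*

*Proof.* We use three observations. First, every nonnegative combination of vectors $q-y$ with $y\in K$ satisfies (i), and all vectors $e$ below are of this form. Second, if $D=\|q\|^2-\|z\|^2>0$, then
$$\langle[q-z],q\rangle=\frac{D+\|q-z\|^2}{2\max\{1,\|q-z\|\}}\ge\min\{D/2,\sqrt D\}.\tag{2.5}$$
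Third, if $\langle G,\zeta\rangle\ge0$ on $K$, then $e=\zeta(q)$ satisfies (iii), because
$$\langle G(q'),\zeta(q)\rangle\ge\langle G(q'),\zeta(q)-\zeta(q')\rangle.$$

(a) Let $\|q\|$ be large. If $q\notin\Theta$, condition (C) gives $y\in P(q)$ such that $e=(q-y)/\|q-y\|$ satisfies (ii). If $q\in\Theta$, take $e=[q-z_0]$ and use (2.5). In both cases $\langle G(q),e\rangle\ge0$, so $\langle G(q'),e\rangle\ge-\|G(q')-G(q)\|$.

(b) For large $\|q\|$, the vector $e=[q-z]$ satisfies (ii) by (2.5). If $\|q'-q\|>1$, then (iii) is trivial. Otherwise $\|q'\|$ is large too, and
$$\langle G(q'),e\rangle\ge\langle G(q'),[q'-z]\rangle-\|q'-q\|\ge-\|q'-q\|.$$

(c) Let $q_k\to q\notin\Theta$. For large $k$ we have $\|z(q_k)\|\le\|q_k\|$. Any cluster point $z$ of $z(q_k)$ satisfies $F(q,z)\le0$. It also satisfies $\|z\|\le\|y\|$ for every $y\in P(q)$, since $y\in P(q_k)$ eventually. By Lemma 2.2(2), $z(q)\in\overline{P(q)}$, so $z=z(q)$. Thus $\zeta$ is a monitor. The same lemma gives $\langle G,\zeta\rangle\ge0$, and $e=\zeta(q)$ satisfies (ii) for large $\|q\|$ by (2.5).

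(d) We use Browder's selection argument [4]. For each $q\in K\setminus\Theta$, choose $y_q\in P(q)$ and a relatively open neighborhood $W_q\subseteq(K\setminus\Theta)\cap(q+\mathbb B)$ of $q$ such that
$$y_q\in P(p),\qquad\frac{\langle p,p-y_q\rangle}{\|p-y_q\|}>\kappa(q)-1\qquad(p\in W_q).$$
Take a locally finite continuous partition of unity $(\varphi_j)$ on $K\setminus\Theta$, with $\varphi_j$ supported in $W_{q_j}$. Define
$$\zeta(p)=\sum_j\varphi_j(p)\frac{p-y_{q_j}}{\|p-y_{q_j}\|}\quad(p\notin\Theta),\qquad\zeta(p)=[p-z_0]\quad(p\in\Theta).$$
This is a monitor with $\langle G,\zeta\rangle\ge0$. Since $\|q_j-p\|\le1$ whenever $\varphi_j(p)>0$, condition (C) and (2.5) give $\langle\zeta(p),p\rangle\to\infty$ as $\|p\|\to\infty$. So $e=\zeta(q)$ satisfies (i)–(iii) for large $\|q\|$. □

The next lemma explains the variance in $\varepsilon$.

**Lemma 2.11.** *If $\zeta$ is admissible, then the set of all solutions of (AHE) with $0<l\le1$ is bounded.*

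*Proof.* Let $r$ correspond to $\rho=\|x^0\|+9$ in Definition 2.3. Let $(x,l)$ be such a solution, and put $\bar\zeta=\mathbb E\zeta(Q)$. We have
$$\mathbb E\big(\|U-x\|^2+\|\zeta(Q)-\bar\zeta\|^2\big)=l^4+\varepsilon^2-l^2\le\varepsilon^2.$$
Hence there is $u\in\mathbb R^n$ such that, with $q=\Pi_K(u)$,
$$\|u-x\|\le\varepsilon,\qquad\|\zeta(q)-\bar\zeta\|\le\varepsilon.$$
It follows that $\mathbb E\|U-u\|\le2\varepsilon$ and $\mathbb E\|\zeta(Q)-\zeta(q)\|\le2\varepsilon$.

Suppose that $\|q\|\ge r$, and take $e$ satisfying (i)–(iii). By (i), $\langle u-q,e\rangle\ge0$, so $\langle U-Q,e\rangle\ge-\|U-u\|$. Adding (iii) with $q'=Q$ gives
$$\langle R(U),e\rangle\ge-\|\zeta(Q)-\zeta(q)\|-2\|U-u\|.$$
Thus $\langle R(x,l),e\rangle\ge-6\varepsilon$, and (AHE) yields $\langle x-x^0,e\rangle\le6$. On the other hand,
$$\langle x-x^0,e\rangle\ge\langle u,e\rangle-\varepsilon-\|x^0\|\ge\langle q,e\rangle-2-\|x^0\|\ge7.$$
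This contradiction shows that $\|q\|<r$. Therefore $\|\Pi_K(x)\|<r+2$, and the first inequality in (2.3) bounds $x$. □

*Proof of Theorem 2.7.* (1) Apply Lemma 2.6 to $H$ on $\Omega=\mathbb R^n\times(0,\infty)$. The only zero with $l=1$ is $(x^0,1)$, and $H'_x(x^0,1)=\varepsilon(x^0,1)I$. So $l-1$ vanishes at exactly one point of $S$, and it changes sign there. The component of $S$ through that point is therefore not a circle.

A connected one-dimensional analytic manifold is analytically diffeomorphic to a circle or to $\mathbb R$, as one sees by embedding it [18] and using arc length. Identify our component with $\mathbb R$ so that $\gamma(0)=(x^0,1)$ and $l(t)<1$ for $t>0$. By (2.3), the set $\{H=0,\ \tau\le l\le1\}$ is compact for each $\tau>0$. Since $\gamma$ is proper, $l(t)\to0$. Injectivity and nonsingularity hold outside $S_0$.

Write $H=\varepsilon(\Phi-x^0)$, where
$$\Phi(x,l)=x+(1-l)R(x,l)/\varepsilon(x,l)$$
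does not depend on $x^0$. Then $\Sigma$ is the set of critical values of $\Phi$, and Lemma 2.4 bounds its dimension. If $x^0\notin\Sigma$, the component of $H^{-1}(0)$ through $(x^0,1)$ is an embedded analytic curve on which $\det H'_x$ has only isolated zeros. The construction in Lemma 2.6 leaves such a curve unchanged, which proves the last claim.

(2) Suppose that $t_k\to\infty$ and $p(t_k)\to\hat p\notin\Theta$. The random points $Q_k=\Pi_K(x(t_k)+l(t_k)^2Z)$ satisfy $\|Q_k-p(t_k)\|\le l(t_k)^2\|Z\|$, so $Q_k\to\hat p$ pointwise. Since $\zeta$ is bounded and continuous at $\hat p$, dominated convergence gives $\varepsilon(\gamma(t_k))\to0$.

Take $y$ and $\delta$ from Lemma 2.2(1) at $\hat p$. The functions $\langle G(Q_k),Q_k-y\rangle$ have a common integrable lower bound of the form $-C-\|Z\|$. By Fatou's lemma,
$$\liminf_{k\to\infty}\mathbb E\langle G(Q_k),Q_k-y\rangle\ge\delta.$$
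Letting $k\to\infty$ in (2.4) gives $\delta\le0$, a contradiction.

(3) Combine Lemma 2.10(d), Lemma 2.11 and part (2).

(4) Choose a closed ball $B$ whose interior contains all $x(t)$. By Lemma 2.8, the set
$$\{(x,l)\in\operatorname{int}B\times(0,1):H(x,l)=0,\ \det H'_x(x,l)\ne0\}$$
is bounded, definable and one-dimensional. By cell decomposition and the monotonicity theorem [12], it is a finite union of points and $C^1$ arcs with monotone coordinates. So it has finite length. Outside a discrete set of parameters, $\gamma$ maps injectively into it. Hence $\gamma$ has finite length and converges, and part (2) applies to the limit.

(5) By Lemma 2.2(2), $\langle G(q),q-z\rangle\ge0$ for all $q\in K$ and $z\in\Theta$. Since $\varepsilon\ge l$, inequality (2.4) gives
$$\langle p(t)-x^0,p(t)-z\rangle\le l(t)\,(1+\|p(t)-z\|)\qquad(z\in\Theta).$$
Thus $p(t)$ is bounded, and so is $x(t)$ by (2.3). Any cluster point $\hat p$ of $p(t)$ lies in $\Theta$ and satisfies $\langle\hat p-x^0,\hat p-z\rangle\le0$ for all $z\in\Theta$. Consequently
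$$\|z-x^0\|^2\ge\|\hat p-x^0\|^2+\|z-\hat p\|^2\qquad(z\in\Theta).$$
So $\hat p$ is the unique nearest point, and $p(t)\to\hat p$. □

**Remark 2.12.** (1) In the setting of [6], (EP) has the same solutions as the (VI) for $T$, and we apply Theorem 2.7 to that (VI). Condition (1.1) gives $\kappa(p)\ge\|p\|-2\sup_{z\in B_0}\|z\|$ outside $B_1$, so it implies (C).

(2) A *solution at infinity* [24, 27] is a sequence $p_k\in K$ with $\|p_k\|\to\infty$ such that, for each $y\in K$, $\langle T(p_k),y-p_k\rangle\ge0$ for all large $k$. If (1.1) fails, the choices $B_0=B_1=K\cap k\mathbb B$ produce such a sequence. Hence the absence of solutions at infinity also implies (C).

(3) For a (VI), condition (C) is equivalent to an a priori bound for the unsmoothed homotopy. For $p\notin\Theta$, the Lagrange multiplier rule shows that the polar cone of $P(p)-p$ is $N(p)=N_K(p)+\mathbb R_+T(p)$. Moreau's decomposition gives
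$$\max\{\kappa(p),0\}=\operatorname{dist}(0,p+N(p)).$$
Moreover, $x^0\in p+N(p)$ exactly when
$$(1-l)(T(p)+x-p)+l(x-x^0)=0$$
for some $l\in(0,1]$ and some $x$ with $\Pi_K(x)=p$. So (C) holds if and only if these points $p\notin\Theta$ remain bounded whenever $x^0$ ranges over a bounded set. This is a locally uniform version of the absence of exceptional families [26]. Our contribution concerns the path; we do not claim solvability itself as new.

(4) Under (C), upper semicontinuity on segments can be dropped at the price of a less explicit field. Construct $\zeta$ as in Lemma 2.10(d), and use it also in place of $G$. The proofs of parts (1)–(3) need only a Borel map $G:K\to\mathbb B$, the property in Lemma 2.2(1), and admissibility. For $p\notin\Theta$, convexity of $P(p)$ gives $\zeta(p)=\lambda(p-y)$ with $\lambda>0$ and $y\in P(p)$, so that property follows by continuity. Admissibility follows as before from $\langle\zeta,\zeta\rangle\ge0$.

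Three examples follow. The first shows that (C) is strictly weaker than (1.1).

**Example 2.13.** Let $K=\mathbb R^2$ and $T(p)=(-p_1-p_2,\ p_1-p_2)+b(p)$, where $b$ is bounded and continuous, possibly nowhere differentiable. Then $\langle T(p),p-z\rangle=-\|p\|^2+O(\|p\|)$ uniformly for bounded $z$, so (1.1) fails. The angle between $p$ and $T(p)$ tends to $3\pi/4$, so $\kappa(p)/\|p\|\to1/\sqrt2$. Theorem 2.7(3) applies with $\zeta=G$.

The second shows that the bound on the dimension of $\Sigma$ is attained.

**Example 2.14.** Let $K=[-1,1]\times\{0\}^{n-1}$, $T(p)=-p$, $\zeta=0$ and $x^0_1=0$. Then $H_i=x_i-lx_i^0$ for $i\ge2$, while $H_1$ depends only on $(x_1,l)$ and is odd in $x_1$. Thus $H(lx^0,l)=0$ for all $l$.

Along this segment, $\partial H_1/\partial x_1$ equals $1$ at $l=1$. It tends to $-\infty$ as $l\to0$, because $R_1(u)$ jumps from $1$ to $-1$ at $u_1=0$. At an intermediate value of $l$, the whole gradient of $H_1$ vanishes. So $\Sigma$ contains the hyperplane $x_1^0=0$.

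The third shows that the variance cannot be omitted, even under the hypotheses of [6].

**Example 2.15.** Let $K=\mathbb R^2$. With $b=1+u_1^2$ and $s=10^9b^6u_2$, define the analytic map
$$T(u)=\Big(\frac{u_1-s^2}{b(1+s^2)},\ \frac{s}{\sqrt{1+s^2}}\Big).$$
Take $z=(0,-1)$ if $u_2\ge0$, and $z=(0,1)$ otherwise. Since $|u_1|/b\le1/2$,
$$\langle T(u),u-z\rangle\ge\frac{u_1^2}{b(1+s^2)}+\frac{|s|}{2\sqrt{1+s^2}}>0\qquad(u\ne0).$$
So (1.1) holds, $\Theta=\{0\}$, and $G=T/\|T\|$ off the origin. With $\zeta=G$, every path has finite length and $x(t)\to0$, by Theorem 2.7(3) and (4).

Now take $\zeta=0$, so that $\varepsilon=l$. We have $\|T\|\le\sqrt2$. If $|s|\ge2b$, then $T_1\le-1/(2b)$, and hence $G_1\le-1/(3b)$.

Put $\beta=1+x_1^2$ and consider the surface $l=10^{-2}\beta^{-2}$. If $\|U-x\|\le1$, then $\beta/3\le1+U_1^2\le3\beta$. Therefore $G_1(U)\le-1/(9\beta)$ on the event
$$\|U-x\|\le1,\qquad|U_2|\ge2\cdot10^{-9}(3/\beta)^5.$$
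The density of $Z_2$ is at most $3/4$, so this event fails with probability at most
$$l^4+4\cdot10^{-9}(3/\beta)^5l^{-2}\le0.01/\beta.$$
It follows that $R_1(x,l)\le-0.1/\beta$. If $|x_1^0|\le1$, then $|x_1-x_1^0|\le2\beta$, and
$$H_1(x,l)\le-0.099/\beta+0.02/\beta<0.$$
The path cannot cross the surface, so $l(t)>10^{-2}(1+x_1(t)^2)^{-2}$ for all $t$. Since $l(t)\to0$, every path starting in the strip $|x_1^0|\le1$ escapes to infinity.

We close by stating the result explicitly for the class of problems in [6], with $T$ merely continuous.

**Corollary 2.16.** *Let $F(p,\cdot)$ be convex and differentiable for each $p\in K$, and let $T(p)=F'_y(p,y)|_{y=p}$ be continuous. Assume (1.1), or only (C) for the associated (VI). Take $G=\zeta=\Pi_VT/\|\Pi_VT\|$ on $K\setminus\Theta$, and $G=\zeta=0$ on $\Theta$.*

*Then, for every $x^0\in\mathbb R^n$, (AHE) has a bounded analytic path from $(x^0,1)$ along which $l\to0$ and $\operatorname{dist}(\Pi_K(x),\Theta)\to0$. If $K$ and $T$ are subanalytic, the path has finite length and converges. For $x^0\notin\Sigma$, its arc-length parametrization is determined by*
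$$JH(x,l)\begin{pmatrix}\dot x\\ \dot l\end{pmatrix}=0,\qquad\|\dot x\|^2+\dot l^{\,2}=1,\qquad(x(0),l(0))=(x^0,1),\quad\dot l(0)<0.$$

*Proof.* Apply Theorem 2.7 to the (VI), using Remark 2.12(1) and Lemma 2.10(a). Membership of $p$ in $\Theta$ can be tested using only $y\in K\cap(p+\mathbb B)$. Hence $\Theta$ and $G$ are subanalytic when $K$ and $T$ are. For $x^0\notin\Sigma$, the kernel of the Jacobian $JH$ is the tangent line of the path. □

## References

[1] D. Aussel and N. Hadjisavvas, *Adjusted sublevel sets, normal operator, and quasi-convex programming*, SIAM J. Optim. **16** (2005), 358–367.

[2] S. C. Billups and L. T. Watson, *A probability-one homotopy algorithm for nonsmooth equations and mixed complementarity problems*, SIAM J. Optim. **12** (2002), 606–626.

[3] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Stud. **63** (1994), 123–145.

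[4] F. E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. **177** (1968), 283–301.

[5] B. Buffoni and J. Toland, *Analytic Theory of Global Bifurcation*, Princeton University Press, Princeton, 2003.

[6] J.-W. Chen, Z. Wan and Y. J. Cho, *A non-interior point homotopy-smoothing methods for solving equilibrium problems*, J. Nonlinear Convex Anal. **16** (2015), 437–446.

[7] E. M. Chirka, *Complex Analytic Sets*, Kluwer, Dordrecht, 1989.

[8] S. N. Chow, J. Mallet-Paret and J. A. Yorke, *Finding zeros of maps: homotopy methods that are constructive with probability one*, Math. Comput. **32** (1978), 887–899.

[9] R. Cluckers and D. J. Miller, *Stability under integration of sums of products of real globally subanalytic functions and their logarithms*, Duke Math. J. **156** (2011), 311–348.

[10] G. Comte, J.-M. Lion and J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math. **44** (2000), 884–888.

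[11] E. N. Dancer, *Global structure of the solutions of non-linear real analytic eigenvalue problems*, Proc. London Math. Soc. **27** (1973), 747–765.

[12] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

[13] B. C. Eaves and R. Saigal, *Homotopies for computation of fixed points on unbounded regions*, Math. Program. **3** (1972), 225–237.

[14] K. Fan, *A minimax inequality and applications*, in Inequalities III, O. Shisha (ed.), Academic Press, New York, 1972, pp. 103–113.

[15] X. Fan and B. Yu, *A smoothing homotopy method for solving variational inequalities*, Nonlinear Anal. **70** (2009), 211–219.

[16] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

[17] L. M. Graña Drummond and Y. Peterzil, *The central path in smooth convex semidefinite programs*, Optimization **51** (2002), 207–233.

[18] H. Grauert, *On Levi's problem and the imbedding of real-analytic manifolds*, Ann. of Math. **68** (1958), 460–472.

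[19] P. G. Hung and L. D. Muu, *The Tikhonov regularization extended to equilibrium problems involving pseudomonotone bifunctions*, Nonlinear Anal. **74** (2011), 6121–6129.

[20] J. López-Gómez and J. C. Sampedro, *Global Leray–Schauder continuation for Fredholm operators*, arXiv:2512.08412, 2025.

[21] L. Qi and D. Sun, *Smoothing functions and smoothing Newton method for complementarity and variational inequality problems*, J. Optim. Theory Appl. **113** (2002), 121–147.

[22] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res. **17** (1992), 691–714.

[23] H. Sun, *A path-following framework on fiber bundle for variational inequalities*, arXiv:2606.00778, 2026.

[24] Q. Xu, B. Yu, G. C. Feng and C. Dang, *Condition for global convergence of a homotopy method for variational inequality problems on unbounded sets*, Optim. Methods Softw. **22** (2007), 587–599.

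[25] L. H. Yen and L. D. Muu, *An extragradient algorithm for quasiconvex equilibrium problems without monotonicity*, arXiv:2112.03483, 2021.

[26] Y. B. Zhao, J. Y. Han and H. D. Qi, *Exceptional families and existence theorems for variational inequality problems*, J. Optim. Theory Appl. **101** (1999), 475–495.

[27] Z. Zhou and B. Yu, *A smoothing homotopy method for variational inequality problems on polyhedral convex sets*, J. Glob. Optim. **58** (2014), 151–168.
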